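# An Entropy Threshold for the Integral Envelope Theorem in One-Dimensional Dynamic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the value function of an infinite-horizon program is the integral of its envelope formula. The programs considered are deterministic and have a one-dimensional state. Each of finitely many options offers a nondegenerate interval of choices, whose endpoints are constant or $C^2$ functions of the state without critical points. Neither concavity nor interiority is assumed. We associate an entropy $h$ with the constraints and prove that $e^{-h}$ is the critical discount factor. Below it, the value function is absolutely continuous for all Lipschitz payoffs. Above it, there is a nonempty $C^1$-open set of payoffs for which the envelope formula holds almost everywhere but does not integrate to the value function. The critical case is left open in general. We settle it for a model of indivisible labor whose threshold is $1/2$.

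## 1 INTRODUCTION

Envelope theorems serve two purposes in economics. They identify a marginal value with a derivative of the Lagrangian, and they allow changes in value to be recovered by integrating that derivative, as in Milgrom and Segal [8]. Morand, Reffett and Tarafdar [11] (see also [12]) develop such theorems for Lipschitz programs with binding constraints and discrete choices. In Section 5.1 of [11] they obtain locally Lipschitz value functions at every finite horizon, and remark that a uniform limit of such functions may lose this property. Integration, however, requires only absolute continuity. This paper asks for which constraints and discount factors absolute continuity survives in the limit, whatever the payoffs.

The available results rest on concavity, on interiority, or on heavy discounting. Benveniste and Scheinkman [2] and Rincón-Zapatero and Santos [14] assume concavity. Mordukhovich and Sagara [13] and Hosoya [6] obtain a locally Lipschitz value function when optimal choices remain feasible at nearby states. Otherwise, the standard condition is $\beta\Lambda<1$, where $\beta$ is the discount factor and $\Lambda$ is a Lipschitz constant of the constraints (see Hinderer [5]). When $\beta\Lambda>1$, the general estimates give only Hölder continuity (Harder and Peitz [4]), and the value of a fixed policy can be nowhere differentiable (Yamaguti and Hata [16]). Singular value functions are also known in the stochastic gambling problems of Dubins and Savage [3].

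We answer the question, up to one critical value of $\beta$, for a one-dimensional state and interval constraints whose endpoints are constant or $C^2$ without critical points. The answer depends on an entropy $h$ which counts the ways in which successive binding constraints can stretch pieces of an interval across the whole interval. If $\beta e^h<1$, the value function is absolutely continuous for all Lipschitz payoffs (Theorem 5). If $\beta e^h>1$, it has a singular part for a nonempty open set of $C^1$ payoffs (Theorem 10). We have $e^h\leq\max(1,\Lambda)$, and $e^h$ is also at most the number of discrete options, so Theorem 5 applies to arbitrarily steep constraints.

Montrucchio and Sorger [10] also relate discounting to entropy. They bound the entropy of the optimal policy of a concave program, whereas our entropy depends on the constraints alone.

## 2 DYNAMIC PROGRAMS AND BINDING CONSTRAINTS

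Let $S=[0,1]$ and $0<\beta<1$. We study the program

$$V(s)=\max_{1\leq j\leq r}\ \max_{l_j(s)\leq a\leq u_j(s)}\{F_j(a,s)+\beta V(a)\}, \tag{1}$$

in which $j$ is a discrete option and $a$ is the next state. The $2r$ maps $l_j,u_j:S\to S$ are called *boundaries*. The following is in force throughout.

**Assumption:** *The payoffs $F_j:S^2\to\mathbb R$ are Lipschitz, and $l_j<u_j$ on $S$. Each boundary is either constant, or $C^2$ with a nowhere vanishing derivative.*

Because $l_j<u_j$, the Mangasarian-Fromovitz constraint qualification holds at every feasible point. By the contraction mapping theorem, (1) has a unique continuous solution $V$. We write $A^*(s)$ for the set of optimal pairs $(j,a)$.

Nonconstant boundaries are called *moving*. We extend each of them to a $C^2$ diffeomorphism of $\mathbb R$ that is affine near $\pm\infty$. We let $\Lambda\geq1$ bound the absolute values of their slopes on $S$. The letters $C,c$ denote positive constants, and $B(s,\rho)=[s-\rho,s+\rho]$.

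### 2.1 Optimality conditions

Give each moving boundary $\phi$ two signs:

$$\operatorname{out}(\phi)=\begin{cases}+1&\text{if }\phi\text{ is an upper boundary},\\-1&\text{if }\phi\text{ is a lower boundary},\end{cases}\qquad \operatorname{in}(\phi)=\operatorname{out}(\phi)\operatorname{sign}\phi'.$$

The associated constraint is $\operatorname{out}(\phi)(a-\phi(s))\leq0$. Moving $s$ in the direction $\operatorname{in}(\phi)$ relaxes it.

**Proposition 1** *The function $V$ has bounded variation. If the payoffs are $C^1$, the following holds for almost every $s$ and every $(j,a)\in A^*(s)$. If no moving boundary of option $j$ is active, then $V'(s)=\partial_sF_j(a,s)$. If $a=\phi(s)$ for such a boundary, then*

$$V'(s)=\partial_sF_j(a,s)+\lambda\operatorname{out}(\phi)\phi'(s),\qquad \lambda=\operatorname{out}(\phi)\big(\partial_aF_j(a,s)+\beta V'(a)\big)\geq0. \tag{2}$$

**Proof.** Fix $j$. Near any state there is a constant $a_0$ with $l_j<a_0<u_j$. The intervals $[l_j(s),a_0]$ and $[a_0,u_j(s)]$ are each monotone in $s$ under inclusion. The maximum of $F_j(a,s)+\beta V(a)$ over either one is therefore the sum of a monotone function and a linear function. Locally, $V$ is a finite maximum of such functions, so it has bounded variation.

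For almost every $s\in(0,1)$, the function $V$ is differentiable at $s$ and at $\phi(s)$ for every moving $\phi$. Fix such an $s$, and let $(j,a)\in A^*(s)$. Then $s$ minimizes $V-F_j(a,\cdot)$ over the states at which $(j,a)$ is feasible. This proves the first formula. If $a=\phi(s)$, it gives $\operatorname{in}(\phi)(V'(s)-\partial_sF_j)\geq0$. In that case $s$ also minimizes $s'\mapsto V(s')-F_j(\phi(s'),s')-\beta V(\phi(s'))$. Differentiating gives the equality in (2), and the preceding inequality gives $\lambda\geq0$. ■

Thus $V'$ agrees almost everywhere with $L_s$, the derivative of the Lagrangian with respect to the state. For $C^1$ payoffs, the *integral envelope formula*

$$V(s'')-V(s')=\int_{s'}^{s''}L_s\,ds\qquad\text{for all }s',s''\in S \tag{3}$$

is therefore equivalent to the absolute continuity of $V$.

### 2.2 The entropy of the constraints

**Definition 2** *A chain of length $n$ is a sequence $\omega=\phi_1\cdots\phi_n$ of moving boundaries with $\operatorname{out}(\phi_t)=\operatorname{in}(\phi_{t+1})$ for $t<n$. Its entry sign is $\operatorname{in}(\phi_1)$ and its exit sign is $\operatorname{out}(\phi_n)$. We put $|\omega|=n$, $\phi_\omega=\phi_n\circ\cdots\circ\phi_1$ and $\psi_\omega=\phi_\omega^{-1}$.*

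The sign of $\phi_\omega'$ is the product of the entry and exit signs.

**Definition 3** *A horseshoe consists of a nondegenerate compact interval $J\subset S$ and $k$ chains $\omega_1,\dots,\omega_k$ of a common length $n$, all of whose entry and exit signs are equal, such that the intervals $\psi_{\omega_i}(J)$ are disjoint subsets of $J$. The entropy $h$ is the supremum of $(\log k)/n$ over all horseshoes, and is $0$ if there are none.*

This definition is modeled on Misiurewicz's characterization of the entropy of an interval map [9]. The next lemma explains the rule on signs.

For $\sigma=\pm1$, call $s$ *$\sigma$-steep* if $s-\sigma\eta\in S$ for small $\eta>0$ and

$$\lim_{\eta\downarrow0}\frac{V(s)-V(s-\sigma\eta)}{\eta}=+\infty .$$

**Lemma 4** *Let $s$ be $\sigma$-steep and $(j,a)\in A^*(s)$. Then $a=\phi(s)$ for a moving boundary $\phi$ of option $j$ with $\operatorname{in}(\phi)=\sigma$, and $a$ is $\operatorname{out}(\phi)$-steep.*

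**Proof.** If $(j,a)$ is feasible at $s-\sigma\eta$, then $V(s)-V(s-\sigma\eta)\leq C\eta$. So it is infeasible for all small $\eta$, which gives the first assertion.

Write $\phi(s-\sigma\eta)=a-\operatorname{out}(\phi)\eta'$. Then $\eta'$ is continuous in $\eta$, and $\eta'/\eta\to|\phi'(s)|$. Choosing this point at the state $s-\sigma\eta$ gives

$$V(s)-V(s-\sigma\eta)\leq C\eta+\beta\big[V(a)-V(a-\operatorname{out}(\phi)\eta')\big].$$

The second assertion follows. ■

## 3 ABSOLUTE CONTINUITY OF THE VALUE FUNCTION

### 3.1 Main Result

By Lemma 4, an optimal path from a state where $V'$ is infinite follows a chain forever. We show that such a path repeatedly expands small intervals to a fixed size. Too many such paths would produce a horseshoe of entropy greater than $h$, and this limits the variation of $V$ on these states. The record times used below are a form of the hyperbolic times of Alves [1].

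**Theorem 5** *Under the Assumption, if $\beta e^h<1$ then $V$ is absolutely continuous. In particular, (3) holds for all $C^1$ payoffs.*

**Proof.** Let $\Sigma=\{s\in(0,1):V'(s)=\pm\infty\}$, a null set. By Appendix A, it suffices to show that $V(\Sigma)$ is null.

Choose $\varepsilon>0$ with $\beta e^{h+2\varepsilon}<1$. Choose $\delta\in(0,1)$ so that each $\log|\phi'|$ changes by at most $\varepsilon$ over distances at most $\delta$.

*Step 1: expansion.* For each $s\in\Sigma$ fix an optimal path. It follows an infinite chain $\phi_1\phi_2\cdots$. Put $\Phi_t^s=\phi_t\circ\cdots\circ\phi_1$ and $s_t=\Phi_t^s(s)$. The same options and boundaries can be followed from any $s'\in S$, so

$$V(s)-V(s')\leq C\sum_{t\geq0}\beta^t|\Phi_t^s(s)-\Phi_t^s(s')|. \tag{4}$$

Define

$$D_t=|(\Phi_t^s)'(s)|,\qquad m_t(s)=\max_{0\leq i\leq t}e^{-\varepsilon i}D_i\in[1,\Lambda^t].$$

Then

$$|\Phi_t^s(s)-\Phi_t^s(s')|\leq e^{2\varepsilon t}\min\{1,m_t(s)|s-s'|/\delta\}. \tag{5}$$

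Indeed, if $e^{2\varepsilon t}m_t|s-s'|\leq\delta$, induction bounds the distance at each time $i\leq t$ by $e^{\varepsilon i}D_i|s-s'|\leq\delta$. Otherwise the right side of (5) is at least $1$.

If $m_t(s)$ were bounded in $t$, then (4) and (5) would contradict steepness. So $m_t(s)\to\infty$. Call $t$ a *record time* if $m_t=e^{-\varepsilon t}D_t$. At a record time,

$$\Phi_t^s\big(B(s,\delta/m_t)\big)\supset B(s_t,\delta). \tag{6}$$

To see this, pull the right side back to time $i$. By backward induction, it lies within $\delta e^{\varepsilon(t-i)}D_i/D_t\leq\delta$ of $s_i$.

*Step 2: decomposition.* Partition $S$ into finitely many intervals of length at most $\delta/4$. A *cell* $Q$ is one of these intervals together with a sign, and $\widehat Q$ is the closed $\delta/4$-neighborhood of the interval. At time $t$ the path occupies the cell determined by $s_t$ and $\operatorname{in}(\phi_{t+1})$. For that cell,

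$$B(s_t,\delta/4)\subset\widehat Q\subset B(s_t,\delta).$$

Let $\mathcal Q$ be the set of cells occupied at infinitely many record times. Choose a record time $T$ so late that $B(s,\delta/m_T)\subset S$, and that the path occupies a cell of $\mathcal Q$ at every record time from $T$ on. Let $Q$ be the cell occupied at $T$. By (6), $\widehat Q\subset S$.

Group the points of $\Sigma$ according to $(T,\phi_1\cdots\phi_T,\mathcal Q,Q)$. There are countably many groups. It suffices to treat one of them, say $\Sigma'$, and constants may now depend on $\Sigma'$.

For each $R\in\mathcal Q$ there is a chain $\kappa_R$, entering with the sign of $R$ and exiting with that of $Q$, such that $\phi_{\kappa_R}(\widehat R)\supset\widehat Q$. To find it, take any $s\in\Sigma'$ and record times $t<t'$ at which its path occupies $R$ and $Q$ respectively. If $t'$ is large, then $\Phi_t^s(B(s,\delta/m_{t'}))\subset\widehat R$. By (6), the chain between these two times will do.

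*Step 3: counting.* Let $t\geq0$ and $m\geq1$. We claim that

$$\#Z\leq C(t+1)e^{ht} \tag{7}$$

for every set $Z\subset\{s\in\Sigma':m_t(s)\geq m\}$ whose points are more than $2\delta/m$ apart.

This is clear if $m\leq4\Lambda^T$. Suppose that $m>4\Lambda^T$. The map $\Phi_T^s$ is the same for all $s\in Z$, so the intervals $\Phi_T^s(B(s,\delta/m))$ are disjoint. They lie in $\widehat Q$.

For each $s\in Z$, the maximum $m_t(s)$ is attained at a record time in $(T,t]$, at which the path occupies some $R\in\mathcal Q$. Follow the chain of $s$ from time $T$ to that time, and then follow $\kappa_R$. By (6), the resulting chain maps $\Phi_T^s(B(s,\delta/m))$ over $\widehat Q$.

Among these chains, those of a given length $n$ form a horseshoe on $\widehat Q$, so there are at most $e^{hn}$ of them. All lengths are at most $t+C$, and (7) follows.

*Step 4: variation on $\Sigma'$.* Take finitely many nonoverlapping intervals $I_i$ with endpoints in $\Sigma'$. Let $x_i$ be an endpoint of $I_i$ at which $V$ is larger.

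Fix $t$ and $m$, and consider the indices with $m\leq m_t(x_i)<2m$. Choose a maximal set $Z$ of these $x_i$ whose points are more than $2\delta/m$ apart. The sets $I_i\cap B(x_i,\delta/m)$ lie within $3\delta/m$ of $Z$. Summing over these indices gives

$$\sum_i\min\{1,m_t(x_i)|I_i|/\delta\}\leq\frac{2m}{\delta}\sum_i\min\{|I_i|,\delta/m\}\leq12\,\#Z.$$

Only $O(t+1)$ dyadic values of $m$ are needed. By (4), (5) and (7), the absolute increments of $V$ over all the $I_i$ therefore add up to at most

$$C\sum_{t\geq0}\beta^t\min\Big\{\Lambda^t\sum_i|I_i|,\ (t+1)^2e^{(h+2\varepsilon)t}\Big\}.$$

By dominated convergence, this tends to $0$ with $\sum_i|I_i|$. Covering the null set $\Sigma'$ by disjoint open intervals of small total length now shows that $V(\Sigma')$ is null. ■

### 3.2 Consequences

**Corollary 6** *Under the Assumption, $e^h\leq\min\{r,\Lambda\}$. Hence $V$ is absolutely continuous whenever $\beta<1/r$, however steep the boundaries. If there is no discrete choice, it is absolutely continuous for every $\beta<1$.*

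**Proof.** At most $r$ moving boundaries have a given exit sign. Counting backward, at most $r^n$ chains of length $n$ have a given exit sign. Thus $k\leq r^n$ in every horseshoe. Also $|\psi_{\omega_i}(J)|\geq\Lambda^{-n}|J|$, so $k\leq\Lambda^n$. ■

## 4 SINGULAR VALUE FUNCTIONS

We now show that the threshold is exact for every system of constraints satisfying the Assumption. The main obstacle is stationarity. The paths of a horseshoe may pass through one state in different phases, with opposite signs or different continuations, and a payoff in (1) cannot tell these visits apart. We need a structure in which the state determines the next move.

**Definition 7** *A Markov system is a finite family of disjoint nondegenerate compact intervals $I\subset S$, called nodes, with signs $\sigma_I$, such that:*

*(i) the interior of each node $I$ contains finitely many disjoint compact intervals $H$, called its branches;*

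*(ii) each branch $H\subset I$ is mapped onto a node $I_H$ by a specified moving boundary $\phi_H$, with $\operatorname{in}(\phi_H)=\sigma_I$ and $\operatorname{out}(\phi_H)=\sigma_{I_H}$;*

*(iii) the set of points that remain in the branches forever under these maps is null.*

**Lemma 8** *If $\beta e^h>1$, there is a Markov system whose nodes are shorter than $\min_j\min_S(u_j-l_j)$ and carry weights $A_I\in(0,1]$ satisfying*

$$\beta\sum_{H\subset I}A_{I_H}>A_I\qquad\text{for every node }I. \tag{8}$$

**Proof.** See Appendix B. ■

We orient each node by its sign. Words such as "first", "after" and "rises" refer to this orientation, and we write $a\preceq a'$ if $a$ does not come after $a'$. The maps $\phi_H$ preserve orientation.

**Lemma 9** *Fix a Markov system, a number $\tau>0$ and $C^1$ payoffs. Suppose that $V$ rises by more than $\tau$ between two points of some node. Suppose also that for every $s$ in a node $I$ and every $(j,a)\in A^*(s)$:*

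*(i) $\sigma_I\,\partial_sF_j(a,s)<\tau$;*

*(ii) if $a=\phi(s)$ for a moving boundary $\phi$ of option $j$, then $s$ is interior to a branch with $\phi_H=\phi$, and $\operatorname{out}(\phi)\,\partial_aF_j(a,s)<-\tau$.*

*Then the value function fails to be absolutely continuous for all payoffs in a $C^1$ neighborhood of the given ones.*

**Proof.** The hypotheses are open. Indeed, when payoffs converge in $C^1$, the value functions converge uniformly, limits of optimal solutions are optimal, and a violation of (i) or (ii) passes to the limit along a subsequence. It thus suffices to treat the given payoffs.

Let $E=\bigcup_I\{s\in I:\sigma_IV'(s)>\tau\}$. For almost every $s\in E$, Proposition 1 and (i) show that a moving boundary is active with $\lambda>0$. By (ii), $s$ lies in a branch $H$ and the optimal choice is $a=\phi_H(s)$. Moreover, (2) and (ii) give $\beta\sigma_{I_H}V'(a)>\tau$, so that $a\in E$.

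Preimages of null sets under the maps $\phi_H$ are null. Hence almost every point of $E$ remains in the branches forever, and $E$ is null. If $V$ were absolutely continuous, it could then rise by at most $\tau$ within a node. ■

**Theorem 10** *Under the Assumption, if $\beta e^h>1$ there is a nonempty open subset of $C^1(S^2)^r$ on which $V$ is not absolutely continuous and (3) fails. In particular, (3) fails for some polynomial payoffs.*

**Proof.** Take the system of Lemma 8. We first solve an auxiliary stopping problem, and then realize its value in (1).

*Step 1: the stopping problem.* List the branches of a node $I$ in order as $H_1,\dots,H_k$. By (8), there are levels $0=v_0<\dots<v_k=A_I$ and constants $c_{H_i}$ with

$$c_{H_i}<v_{i-1},\qquad c_{H_i}+\beta A_{I_{H_i}}-2\tau>v_i. \tag{9}$$

Here $\tau\in(0,\min_IA_I)$ is small and is the same for all nodes.

Choose an interior point $z_I$ of each node $I$ after all its branches. In each branch $H$ put $z_H=\phi_H^{-1}(z_{I_H})$, and choose an interior point $z_H'$ after $z_H$.

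Let $\Psi$ be a smooth function which vanishes off the nodes and near their endpoints. Within $I$, it rises from $v_{i-1}$ to $v_i$ between $z_{H_i}$ and $z_{H_i}'$, falls from $A_I$ to $0$ after $z_I$, and is locally constant elsewhere.

Let $G_H$ be a smooth function on $H$ which never rises, equals $c_H$ up to $z_H'$, and is at most $-1/(1-\beta)$ at the last point of $H$. Let $a_H$ be the first point of $I_H$, and put

$$f_H(a,s)=G_H(s)-2\tau|a-a_H|,\qquad (a,s)\in I_H\times H.$$

Consider the equation

$$W(s)=\max\Big\{\Psi(s),\ \max_{a\in I_H,\ a\preceq\phi_H(s)}\big[f_H(a,s)+\beta W(a)\big]\Big\},\qquad s\in H, \tag{10}$$

among continuous functions with $\Psi\leq W\leq1/(1-\beta)$ and $W=\Psi$ off the branches. At both endpoints of $H$, the inner maximum is strictly below $\Psi$. So (10) defines a contraction of this class into itself, and it has a solution $W$.

*Step 2: the payoffs.* For each branch, assign the set $O_H=\operatorname{int}I_H\times\operatorname{int}H$ and the function $f_H$ to the option to which $\phi_H$ belongs. Since nodes are short, a pair in $I_H\times H$ is feasible for that option exactly when $a\preceq\phi_H(s)$, and the other boundary of the option is never active there.

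Assign to option $1$ the set

$$O_*=\{(a,s):l_1(s)<a<u_1(s),\ a\text{ lies in no node}\}.$$

It is relatively open, and it projects onto all states because the nodes are short, closed and disjoint. Choose a compact $Z\subset O_*$ which also projects onto all states, and a smooth $\pi\geq0$ on $\mathbb R^2$ with zero set $Z$. Put $f_*(a,s)=\Psi(s)-\pi(a,s)$.

The sets $O_H$ and $O_*$ are pairwise disjoint. At the feasible points of each, the corresponding function $f$ satisfies

$$f(a,s)\leq W(s)-\beta W(a). \tag{11}$$

The set where equality holds is a compact subset of $O_H$ or $O_*$. For $O_*$ this is clear. For $O_H$, inequality (11) is strict when $s$ is an endpoint of $H$. It is also strict when $a$ is an endpoint of $I_H$, since there $W(a)=0$ and $f_H<\Psi(s)$. By (10), every state occurs in some equality set.

Take smooth cutoffs $\chi$ with values in $[0,1]$, compactly supported in the respective sets and equal to $1$ near the equality sets. Summing over the sets assigned to option $j$, define

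$$F_j=\sum\chi f-\frac{2}{1-\beta}\Big(1-\sum\chi\Big).$$

Then $F_j(a,s)\leq W(s)-\beta W(a)$ at all feasible points, with equality exactly on the equality sets. Hence $V=W$, and these sets consist of the optimal solutions.

*Step 3: verification.* Between $z_H$ and $z_H'$, the choice $a=z_{I_H}$ yields more than $\Psi$ by (9). So no point of $O_*$ is optimal where $\Psi$ rises. Since $\nabla\pi=0$ on $Z$ and $G_H$ never rises, we have $\sigma_I\partial_sF_j\leq0$ at all optimal solutions over $I$. This gives (i) of Lemma 9.

At an optimal solution a boundary can be active only in some $O_H$. That boundary is $\phi_H$, and $\operatorname{out}(\phi_H)\partial_aF_j=-2\tau$ there. This gives (ii). Finally, $V$ rises by $A_I>\tau$ from the first point of $I$ to $z_I$.

Lemma 9 now applies. The last assertion follows because polynomials are dense in $C^1(S^2)$. ■

**Corollary 11** *Under the Assumption, (3) holds for all $C^1$ payoffs and all $\beta\in(0,1)$ if and only if $h=0$.*

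## 5 APPLICATION: INDIVISIBLE LABOR

Let option $1$ be work and option $2$ be leisure. The state is capital, the $u_j$ are increasing production functions satisfying the Assumption, and $l_1=l_2=0$.

Suppose that an interval $J=[p,q]$ contains in its interior two intervals $J_j=[p_j,q_j]$ with $q_1<p_2$, and that $u_j$ maps $J_j$ onto $J$ with slope greater than $2$. An example is given by $J=[0.3,0.7]$ and the S-shaped functions

$$u_1(s)=\frac1{1+e^{-20(s-0.4)}},\qquad u_2(s)=\frac1{1+e^{-20(s-0.6)}}.$$

By Definition 3 and Corollary 6, $h=\log2$. In the example, the condition $\beta\Lambda<1$ covers only $\beta<1/5$.

**Proposition 12** *For these constraints, $V$ is absolutely continuous for all Lipschitz payoffs if and only if $\beta<1/2$. If $\beta>1/2$, absolute continuity fails on a $C^1$-open set containing payoffs that are strictly concave, increasing in $s$ and decreasing in $a$.*

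**Proof.** Theorem 5 covers $\beta<1/2$. Otherwise, let $x_j$ be the fixed point of $u_j$ in $J_j$, and let $z=u_2^{-1}(x_1)$. Put

$$F_1(a,s)=-2\tau a-P(a),\qquad F_2(a,s)=G(s)-2\tau a-P(a).$$

Here $P$ and $G$ are $C^1$ and nondecreasing. The function $P$ is convex, vanishes on $[0,x_2]$, and has $P(q)\geq2$. The function $G$ is concave, equals $1-\beta$ on $[z,1]$, and has $G(p_2)\leq-1$.

We have $0\leq V\leq1$. Thus $a\geq q$ is never optimal, and option $2$ is not optimal on $[0,p_2]$. It follows that $V=0$ on $[0,x_1]$. Remaining at $x_2$ gives $V(x_2)\geq1-2\tau/(1-\beta)$.

Let $\beta>1/2$ and let $\tau>0$ be small. On $[p_2,z]$, option $2$ yields at most $1-\beta$, while option $1$ with $a=x_2$ yields at least $\beta-2\tau/(1-\beta)$. So option $2$ is used only when $s>z$, and $\partial_sF_j=0$ at every optimal solution. For $s\leq p_1$, the only optimal choice is $a=0$. Hence $u_j$ binds at an optimum only in the interior of $J_j$.

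Lemma 9 now applies to the single node $J$ with branches $J_1,J_2$. Adding a small positive multiple of $3s-s^2-a^2$ to both payoffs gives the stated properties.

If $\beta=1/2$, take $\tau=0$. Let $W$ be the distribution function of the equally weighted Cantor measure of the horseshoe. It is continuous and singular, equals $0$ on $[0,x_1]$ and $1$ on $[x_2,1]$, and satisfies $W=\frac12W\circ u_1+\frac12W\circ u_2$. With continuation value $W$, the two options yield $\frac12W\circ u_1$ and $G+\frac12W\circ u_2$. Neither exceeds $W$. The first equals $W$ on $[0,z]$ and the second equals $W$ on $[z,1]$. So $V=W$. ■

These payoffs include a cost of carrying capital, and we make no claim of failure for narrower classes of preferences. We also do not know whether absolute continuity must fail for some payoff whenever $\beta e^h=1$.

## 6 APPENDIX A: Mathematical Tools

Let $V$ be continuous and of bounded variation on a compact interval. We use three classical facts (Saks [15], Chapters IV and VII).

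1. The derivative $V'$ exists and is finite almost everywhere. The set where $V$ has neither a finite nor an infinite derivative has a null image (de la Vallée Poussin).
2. A null set on which $V'$ exists and is finite has a null image.
3. If $V$ maps null sets to null sets, then it is absolutely continuous (Banach-Zarecki).

Consequently, $V$ is absolutely continuous as soon as the image of $\{V'=\pm\infty\}$ is null.

## 7 APPENDIX B: Proof of Lemma 8

We route many paths of a horseshoe through two tiny intervals chosen at random. After some paths are discarded, any two that meet are almost tangent and can be merged. The use of rare markers recalls Krieger's embedding theorem [7], and the discarding is the expurgation argument familiar from coding theory.

We call the chains of a horseshoe its *letters*, their concatenations *words*, and the final segments of words *tails*. A tail may begin inside a letter and may be empty. The empty tail carries the sign of the horseshoe. Since $\beta e^h>1$, there is a horseshoe with $k\beta^n>1$, and in particular $k\geq2$.

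*Step 1: a contracting horseshoe.* Writing $\psi_i=\psi_{\omega_i}$, we may assume that

$$\psi_i(J)\subset\operatorname{int}J,\qquad\sum_i\max_J\psi_i'\leq\tfrac12. \tag{B1}$$

Indeed, for a word $w$ of $M$ letters, let $w_t$ consist of its last $t$ letters. By the chain rule,

$$\log\frac{\max_J\psi_w'}{\min_J\psi_w'}\leq C\sum_{t<M}|\psi_{w_t}(J)|.$$

The average of this sum over $w$ is at most $\sum_tk^{-t}\leq2$. So the ratio is at most $e^{4C}$ for at least half of the words, and over these words $\sum_w\max_J\psi_w'\leq e^{4C}$.

Keep a small fixed proportion of them, namely those with the smallest maxima, and drop the two with the outermost intervals. For large $M$, the remaining words are the letters of a horseshoe satisfying (B1) and $k\beta^n>1$.

*Step 2: removing neutral loops.* We may also assume that there is $\theta>0$ with the following property. If $g$ is a nonempty initial segment of a word $w$, if $q$ is a tail, and if $y\in\psi_w(J)$, then

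$$|\phi_g(y)-\psi_q(y)|\geq\theta\qquad\text{or}\qquad\left|\frac{\psi_q'(y)}{\phi_g'(y)}-1\right|\geq\theta. \tag{B2}$$

To arrange this, follow the fixed point of $\psi_1$ along $\cdots\omega_1\omega_1\cdots$. Let $s_t$ be its position at time $t\in\mathbb Z$, and let $D_t$ be the signed derivative from time $0$ to time $t$. Then $|D_t|\to\infty$ as $t\to\infty$, and $D_t\to0$ as $t\to-\infty$. We can therefore choose $t_1\leq0\leq t_2$ with

$$(s_{t_1},D_{t_1})=(s_{t_2},D_{t_2})$$

and $t_2-t_1$ maximal. Put $o=s_{t_1}$.

For large $K$, let $\alpha_K$ be the chain from time $t_2$ to time $Kn$, and let $\alpha_K'$ be the chain from time $-Kn$ to time $t_1$. Since $D_{t_1}=D_{t_2}$, the entry sign of $\alpha_K$ is the exit sign of $\alpha_K'$. The interval $J^*=\psi_{\alpha_{K-1}}(J)\subset S$ shrinks to $o$ as $K$ grows. For large $K$,

$$\psi_{\alpha_K'}(J^*)\subset J,\qquad\psi_{\alpha_K}(J)\subset\operatorname{int}J^*.$$

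Thus the chains $\alpha_Kv\alpha_K'$, where $v$ runs through the words of $M$ letters, form a horseshoe on $J^*$. It satisfies (B1) and $k\beta^n>1$ when $M$ is large relative to $K$.

The new words consist of old letters, each expanding by at least $2$, and of fragments of bounded length lying at least $K$ old letters apart. With $n$ the old length, the new horseshoe therefore satisfies

$$|\psi_q'(y)/\phi_g'(y)|\leq C\,2^{-(|g|+|q|)/(2n)},$$

where $C$ is independent of large $K$ and $M$. This gives (B2) when $|g|+|q|$ exceeds a fixed bound.

Finitely many pairs $(g,q)$ remain, and they do not depend on large $K$. For these, the maximality of $t_2-t_1$ gives $(\phi_g(o),\phi_g'(o))\neq(\psi_q(o),\psi_q'(o))$. By continuity, (B2) holds on $J^*$ for large $K$.

We now fix this horseshoe and return to the notation $J,k,n$.

*Step 3: crossings are rare.* For a tail $p$, put $d_p=|\psi_p(J)|$. We have $\psi_p(J)\subset S$. By (B1) and the chain rule,

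$$c\,d_p\leq|\psi_p'|\leq Cd_p,\qquad|\psi_p''|\leq Cd_p\qquad\text{on }J. \tag{B3}$$

We also have *bounded overlap*: for any $\rho>0$, at most $C$ tails $q$ with $\rho\leq d_q\leq2\rho$ have $\psi_q(J)$ containing a given point. Indeed, a tail consists of one of finitely many fragments followed by a word. For a fixed fragment, the intervals containing the point are nested, and their lengths decrease geometrically.

Let $\nu$ be the law of the point $\bigcap_t\psi_{i_1}\circ\cdots\circ\psi_{i_t}(J)$ when the letters $i_1,i_2,\dots$ are independent and uniform. Its support lies in $\operatorname{int}J$. Intervals of generation $t$ have mass $k^{-t}$ and are at least $c^t$ apart. Hence $\nu(I)\leq C|I|^\kappa$ for some $\kappa>0$ and all intervals $I$.

Let $m$ be a large integer and put $N=nm^2$. From now on, constants do not depend on $m$. With $d=\max(d_p,d_q)$, say that two tails $p,q$ *cross at* $y\in J$ if

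$$|\psi_p(y)-\psi_q(y)|\leq2^{-m/2}d,\qquad|\psi_p'(y)-\psi_q'(y)|\geq N^{-2}d.$$

By (B3), $J$ splits into $O(N^2)$ intervals on each of which $\psi_p'-\psi_q'$ varies by at most $N^{-2}d/2$. In each of them, the crossing points lie in an interval of length at most $4N^22^{-m/2}$. Thus, uniformly in $p$ and $q$,

$$\nu\{y:p,q\text{ cross at }y\}=o(N^{-2}). \tag{B4}$$

*Step 4: selecting paths.* Draw $x^1,x^2$ independently from $\nu$, and let $w^b$ consist of the first $m$ letters of $x^b$. A *marked tail* is a pair $(p,b)$ with $b\in\{1,2\}$. Suppressing the mark in the notation, define

$$c_p=\psi_p(x^b),\qquad\rho_p=2^{1-m}|\psi_p'(x^b)|,\qquad B_p=B(c_p,N^2\rho_p).$$

For large $m$, (B3) gives $B_p\subset\psi_p(J)$.

A *route* with mark $b$ is a word $P=w^{3-b}v$, where $v$ has $m^2-m$ letters. It has length $N$. Call it *bad* if it has a proper final segment $p$, possibly empty and marked $b$, for which there is a marked tail $(q,b')$ with

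$$d_q\geq d_p,\qquad B_q\cap B_p\neq\emptyset,$$

and such that either $b'\neq b$ or $\psi_q'(x^b)/\psi_p'(x^b)\notin[e^{-1/N},e^{1/N}]$.

Let $v$ be uniform. Then $P$ is a uniform word, independent of $x^b$. We claim that it is bad with probability $o(1)$. For $p$ and $q$ as above,

$$|\psi_p(x^b)-\psi_q(x^{b'})|\leq CN^22^{-m}d_q. \tag{B5}$$

Suppose first that $b'=b$. Then $p$ and $q$ cross at $x^b$. Given $P$, there are $N$ choices of $p$. For each, $\psi_q(J)$ meets $\psi_p(J)$, and $d_q\in[d_p,1]$ lies in one of $O(N)$ dyadic ranges. Bounded overlap leaves $O(N)$ choices of $q$. By (B4), this case has probability $o(1)$.

Suppose next that $b'\neq b$. Write $P=gp$ and $y=\psi_P(x^b)$, so that $\phi_g(y)=\psi_p(x^b)$. Since $|y-x^{b'}|\leq2^{-m}$, (B5) gives

$$|\phi_g(y)-\psi_q(y)|\leq CN^22^{-m}d_q.$$

For large $m$, the second alternative of (B2) must hold.

Since $d_p\leq d_q\leq1$, there is an initial word $w=gp_0$ of $P$ with $cd_q\leq d_{p_0}\leq Cd_q$. Write $y=\psi_w(y')$. We have $\psi_{p_0}=\phi_g\circ\psi_w$ and $\psi_{qw}=\psi_q\circ\psi_w$, and $d_{qw}\leq d_q$. Thus $p_0$ and $qw$ cross at $y'$.

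There are $O(N^2)$ choices for the lengths of $g$ and $w$. For fixed lengths, $y'$ has law $\nu$ and is independent of $w$. Given $w$, bounded overlap leaves $O(1)$ choices of $q$, because $\psi_q(J)$ meets $\psi_{p_0}(J)$ and has comparable length. By (B4), this case also has probability $o(1)$, and the claim follows.

We can therefore fix $x^1,x^2$ so that at least half of the routes with each mark are good. Let $\mathcal T$ be the set of marked proper final segments of good routes. By construction:

> (∗) If $p,q\in\mathcal T$ and $B_p\cap B_q\neq\emptyset$, then $p$ and $q$ have the same mark and the same entry sign, and $\rho_q\leq e^{1/N}\rho_p$.

*Step 5: nodes and branches.* We process the members $p$ of $\mathcal T$ one at a time, in order of length $t<N$. To each we assign a node $I(p)$ such that:

- it was created for a tail of length at most $t$, and its sign is the entry sign of $p$;
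- its center is within $20t\rho_p$ of $c_p$;
- its radius is at most $e^{(2t+1)/N}\rho_p$.

For large $m$, these properties give $I(p)\subset B_p$. The two empty tails receive the *roots* $B(x^b,2^{1-m})$, which are disjoint by (∗).

Let $p=\phi p^-$ have length $t\geq1$, and put $H(p)=\phi^{-1}(I(p^-))$. On $B_{p^-}$,

$$|(\phi^{-1})'|=\big(1+O(N^22^{-m})\big)\rho_p/\rho_{p^-}.$$

Let $I^*$ be the interval of radius $e^{2t/N}\rho_p$ centered at the preimage of the center of $I(p^-)$. Then $H(p)\subset\operatorname{int}I^*$, and the center of $I^*$ is within $(20t-19)\rho_p$ of $c_p$. In particular $I^*\subset B_p$.

If $I^*$ meets no existing node, make it a new node $I(p)$, with the entry sign of $p$ and the single branch $H(p)$ mapped by $\phi$.

Otherwise, let $I(p)$ be an existing node that meets $I^*$, created for a tail $q$. Then $B_p$ meets $B_q$. By (∗), this node has the required sign and radius. Its center is within $(20t-19+2e^2)\rho_p\leq20t\rho_p$ of $c_p$. This completes the induction.

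For a good route $P=\phi p^-$ with mark $b$, define $H(P)$ in the same way. The same estimate gives $H(P)\subset B_P\subset\psi_P(J)$. These intervals are disjoint, and they lie in the interior of the root around $x^{3-b}$. We take them as the branches of that root.

*Step 6: verification.* Conditions (i) and (ii) of Definition 7 hold by construction. All nodes have length $O(2^{-m})$, so they are short enough for large $m$.

Let $Y$ be the set of points that remain in the branches forever, and let $\mu$ be the larger of its densities in the two roots. The density of $Y$ in a branch is at most $1+O(2^{-m})$ times its density in the image node. Every branch leads to a root in at most $N$ steps, so its density is at most $2\mu$. By (B1), the branches of a root have total length at most $2^{-m^2}$, which is less than a quarter of the length of the root. Hence $\mu\leq\mu/2$, and $Y$ is null.

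Finally, choose $\gamma\in(0,\beta)$ with $k\gamma^n>1$. Give a node created for a tail of length $t$ the weight $\gamma^t$. If $t\geq1$, its branch maps onto a node of weight at least $\gamma^{t-1}$, so (8) holds. For a root, the left side of (8) is at least

$$\tfrac12k^{m^2-m}\gamma^{nm^2},$$

which exceeds $1$ for large $m$. ■

## References

[1] J. F. Alves, SRB measures for non-hyperbolic systems with multidimensional expansion, Ann. Sci. École Norm. Sup. 33 (2000) 1-32.

[2] L. Benveniste, J. Scheinkman, On the differentiability of the value function in dynamic models of economics, Econometrica 47 (1979) 727-732.

[3] L. Dubins, L. Savage, How to Gamble If You Must, McGraw-Hill, 1965.

[4] H. Harder, S. Peitz, On the continuity and smoothness of the value function in reinforcement learning and optimal control, arXiv:2403.14432, 2024.

[5] K. Hinderer, Lipschitz continuity of value functions in Markovian decision processes, Math. Methods Oper. Res. 62 (2005) 3-22.

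[6] Y. Hosoya, Clarke differentials and the envelope theorem in dynamic programming, arXiv:2509.17103, 2025.

[7] W. Krieger, On the subsystems of topological Markov chains, Ergodic Theory Dynam. Systems 2 (1982) 195-202.

[8] P. Milgrom, I. Segal, Envelope theorems for arbitrary choice sets, Econometrica 70 (2002) 583-601.

[9] M. Misiurewicz, Horseshoes for mappings of the interval, Bull. Acad. Polon. Sci. Sér. Sci. Math. 27 (1979) 167-169.

[10] L. Montrucchio, G. Sorger, Topological entropy of policy functions in concave dynamic optimization models, J. Math. Econ. 25 (1996) 181-194.

[11] O. Morand, K. Reffett, S. Tarafdar, A generalized approach to envelope theorems, MS, August 2012.

[12] O. Morand, K. Reffett, S. Tarafdar, Generalized envelope theorems: applications to dynamic programming, J. Optim. Theory Appl. 176 (2018) 650-687.

[13] B. Mordukhovich, N. Sagara, Subdifferentials of nonconvex integral functionals in Banach spaces with applications to stochastic dynamic programming, arXiv:1508.02239, 2015.

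[14] J. P. Rincón-Zapatero, M. Santos, Differentiability of the value function without interiority assumptions, J. Econ. Theory 144 (2009) 1948-1964.

[15] S. Saks, Theory of the Integral, 2nd ed., Monografie Matematyczne, 1937.

[16] M. Yamaguti, M. Hata, Weierstrass's function and chaos, Hokkaido Math. J. 12 (1983) 333-342.
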